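\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\un}{\underline{\nu}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{\bf The lifetime of beta autoregressive fractionally integrated moving average processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long a $\beta$ARFIMA process stays away from the endpoints of the unit interval. We consider the logit link, no covariates, a causal and invertible ARMA part, and precision $\nu\to\infty$. For $0<d<1/2$ and a nonzero intercept, the process departs to the boundary at a time asymptotic to a constant times $\nu^{1/d}$. The constant is given by the blow-up time of a fractional integral equation. For a zero intercept the time is longer by a factor of order $\log\nu$, and we find its limit law. If the impulse responses are positive, the departure is permanent. For a nonzero intercept, truncating the moving average produces a sharp transition: below an explicit critical lag, the departure time is exponentially large in $\nu$. Finally, in the untruncated, identifiable model with nonzero intercept, a local likelihood maximizer is asymptotically normal on samples covering any fixed proper fraction of the departure time.

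\medskip
\noindent\textbf{MSC subject classification:} 62M10 $\cdot$ 60F05 $\cdot$ 45D05 $\cdot$ 62F12.
\end{abstract}

\section{Introduction}

This work concerns time series of rates and proportions, and the length of time over which a long-memory model for them can run. The $\beta$ARMA model of \citet{Rocha} combines the beta regression of \citet{Ferrari} with the GARMA dynamics of \citet{Benjamin}. \citet{Pumi} added fractional integration of order $d$, obtaining the $\beta$ARFIMA model. Given the past $\F_{t-1}$, the observation in these models satisfies
\begin{equation}\label{beta}
y_t\sim\mathrm{Beta}\big(\nu\mu_t,\nu(1-\mu_t)\big),
\end{equation}
where $\nu$ is the precision. For a link $g$, the predictor $\eta_t=g(\mu_t)$ is a linear filter of the past errors $r_t=g(y_t)-g(\mu_t)$.

The construction is motivated by treating the errors as conditionally centered. As \citet{Zheng} point out, they usually are not, and those authors modify the GARMA model so that they are. Stationarity results for short-memory GARMA models are given by \citet{Woodard}. We keep the $\beta$ARFIMA model as it is defined and used. For the logit link, the conditional mean of $r_t$ is about $\sinh(\eta_t)/\nu$, far smaller than its standard deviation. However, when $0<d<1/2$ the filter weights are square summable but not summable. The filtered noise therefore stays of order $\nu^{-1/2}$, while the filtered bias grows like $t^d/\nu$ and pushes $\mu_t$ towards the nearer endpoint.

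How long, then, does a $\beta$ARFIMA process live? To our knowledge this has not been asked. We answer it as $\nu\to\infty$, for the logit link, without covariates, and with a causal and invertible ARMA part. Let $0<d<1/2$ and $N=(\nu/\kappa)^{1/d}$, where $\kappa$ is the long-run gain of the ARMA part. If the level $a$ of the process is not zero, then $\eta_{\lceil Ns\rceil}$ follows the solution of
\[
x(s)=a+\frac1{\Gamma(d)}\int_0^s(s-v)^{d-1}\sinh x(v)\,dv,
\]
and departs to the boundary when this solution blows up (Theorem~\ref{main}). If $a=0$, the departure time is $N\{\frac12\log(N/\nu)+O_P(1)\}$, with an explicit limit law (Theorem~\ref{sym}). In both cases the departure is permanent when the impulse responses are positive.

In practice the infinite moving average is cut at a lag $m$, chosen for computational convenience. For $a\ne0$ we find a critical lag, of order $N$, across which the departure time changes from exponential to polynomial in $\nu$ (Theorems~\ref{main} and~\ref{expo}). For $a\neq0$ and $m=\infty$, we also justify likelihood inference before the departure (Theorem~\ref{mle}).

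\section{The model and its lifetime}

Let $g(y)=\log\{y/(1-y)\}$, $\phi(z)=1-\sum_{j=1}^p\phi_jz^j$ and $\theta(z)=1+\sum_{j=1}^q\theta_jz^j$. For $|d|<1/2$ write $\theta(z)(1-z)^{-d}=\sum_kc_kz^k$. The model with truncation lag $m\in\{1,2,\dots,\infty\}$ is given by \eqref{beta} and
\[
\eta_t=\alpha+\sum_{j=1}^p\phi_jg(y_{t-j})+\sum_{k=1}^mc_kr_{t-k},\qquad t\ge1.
\]
We start it at rest: $r_t=0$ and $g(y_t)=a:=\alpha/\phi(1)$ for $t\le0$. Then
\begin{equation}\label{ma}
\eta_t=a+\sum_{k=1}^{t-1}w_kr_{t-k},\qquad w(z)=\sum_{k\ge0}w_kz^k=\frac1{\phi(z)}\sum_{k=0}^mc_kz^k.
\end{equation}
Sums over lags $k$ at time $t$ will always be restricted to $k<t$. Replacing $y_t$ by $1-y_t$ changes the signs of $a$, $\eta_t$ and $r_t$.

All limits are taken as $\nu\to\infty$ with $a,d,\phi,\theta$ fixed, and $\nu$ is assumed large. We put $L=\log\nu$ and write ``whp'' for ``with probability tending to one''. Positive constants $c,C$ do not depend on $\nu$ and may change from line to line.

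The smaller shape parameter in \eqref{beta} is $\un(\eta_t)$, where $\un(\eta)=\nu/(1+e^{|\eta|})$. Define the \emph{departure time} $\sigma$ and the \emph{lifetime} $\zeta$ by
\[
\sigma=\inf\{t:|\eta_t|>L/2\},\qquad \zeta=\sup\{t:\un(\eta_t)\ge1\}.
\]
Thus $\sigma$ is the first time that $\mu_t$ is within about $\nu^{-1/2}$ of an endpoint, and $\zeta$ is the \emph{last} time that the conditional density of $y_t$ is bounded. Clearly $\zeta\ge\sigma-1$.

\subsection{The error term}

Let $r$ have the law of $r_t$ given $\eta_t=\eta$. Put $b(\eta)=\E r$, $\xi=r-b(\eta)$ and $\xi_t=r_t-b(\eta_t)$. Write $\mu=g^{-1}(\eta)$, $\nu_1=\nu\mu$, $\nu_2=\nu(1-\mu)$, $\un=\un(\eta)$, and let $\psi$ be the digamma function.

\begin{lemma}\label{err}
\begin{enumerate}[(i)]
\item The function $b$ is odd and $|b|\le1/\un$. For $\eta\ge0$ we have $0\le b(\eta)-\sinh(\eta)/\nu\le1/(12\un^2)$. For $|\eta|\le1$ we have $\nu b'(\eta)=\cosh\eta+O(1/\nu)$.
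\item $\var(r)=\psi'(\nu_1)+\psi'(\nu_2)$, and $\log\E e^{z\xi}\le4z^2(\un^{-1}+\un^{-2})$ for $|z|\le\un/2$.
\item For every interval $I$, $P(r\notin I)\ge e^{-\un|I|}$.
\item Let $Q(\eta,\cdot)$ be the quantile function of $\xi$ and let $U$ be uniform on $(0,1)$. For $|\eta|,|\eta'|\le1$,
\[\|Q(\eta,U)-Q(\eta',U)\|_2\le C\nu^{-1/2}|\eta-\eta'|.\]
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $X=\eta+r$ is the logarithm of a ratio of independent gamma variables with shapes $\nu_1,\nu_2$. By Binet's formula, $\chi(x)=\log x-\psi(x)-1/(2x)$ is positive and decreasing, with $\chi(x)\le1/(12x^2)$ and $\chi'(x)=O(x^{-3})$. Now
\[b(\eta)=\psi(\nu_1)-\psi(\nu_2)-\eta=\sinh(\eta)/\nu+\chi(\nu_2)-\chi(\nu_1).\]
Together with $0<\log x-\psi(x)<1/x$, this gives (i). The second derivative of $\log\E e^{z\xi}$ is $\psi'(\nu_1+z)+\psi'(\nu_2-z)$, and $\psi'(x)\le x^{-1}+x^{-2}$. This gives (ii).

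The density $f$ of $X$ is log-concave, with
\begin{equation}\label{score}
f'(x)/f(x)=\nu\{\mu-g^{-1}(x)\}\in(-\nu_2,\nu_1).
\end{equation}
Hence, in one of the two directions, the translate of $I$ by $j|I|$ has probability at least $e^{-j\un|I|}P(r\in I)$. Summing over $j\ge0$ gives (iii).

For (iv), realize $X$ as its quantile function at $U$, and put $v=\mu(1-\mu)$. Differentiate $\int_X^\infty f=1-U$ in $\eta$, using $\partial_\eta f(x)=\nu v(x-\E X)f(x)$ and \eqref{score}. This gives $\partial_\eta r=\nu G(X)$, where
\[
G(x)=\frac1{f(x)}\int_x^\infty\varphi f,\qquad \varphi(x)=v(x-\E X)-\{g^{-1}(x)-\mu\}.
\]
We have $\E\varphi(X)=0$ and $|\varphi(X)|\le C(r^2+|b|)$, so $\|\varphi(X)\|_2\le C/\nu$. A log-concave law on the line satisfies $\var\,k(X)\le12\var(X)\,\E k'(X)^2$ for smooth $k$ \citep{Bobkov}. If $k'$ has compact support, integration by parts therefore yields
\[\E\{G(X)k'(X)\}=\E\{\varphi(X)k(X)\}\le C\nu^{-3/2}\|k'(X)\|_2.\]
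Thus $\|\partial_\eta r\|_2\le C\nu^{-1/2}$. Integrating in $\eta$ and centering gives (iv).
\end{proof}

Let $u_j$ be constants and let $I_j$ be $\F_{j-1}$-measurable indicators with $\un(\eta_j)\ge\nu_0$ on $\{I_j=1\}$. Put $V=(\nu_0^{-1}+\nu_0^{-2})\sum_ju_j^2$. Successive conditioning in (ii) and Markov's inequality with exponent $1/(2\sqrt V)$ give
\begin{equation}\label{conc}
P\Big(\Big|\sum_ju_jI_j\xi_j\Big|>L^2\sqrt V\Big)\le2e^{1-L^2/2}.
\end{equation}
This allows a union bound over polynomially many (in $\nu$) such sums.

\subsection{Behavior near the boundary}

Let $\rho=\inf\{t:|\eta_t|>L+2\log L\}$. From this level the process does not come back, whp.

\begin{lemma}\label{trap}
Suppose $w_1=d+\phi_1+\theta_1\ne0$. Then, whp, $\zeta<\rho\le e^{C\nu}$ and $|\eta_{t+1}|>2|\eta_t|$ for all $t\ge\rho$.
\end{lemma}

\begin{proof}
Since $\eta_{t+1}-w_1r_t$ is $\F_{t-1}$-measurable, Lemma~\ref{err}(iii) gives
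\[P(|\eta_{t+1}|>z\mid\F_{t-1})\ge\exp(-2z\nu e^{-|\eta_t|}/|w_1|).\]
Given any past, the event that $|\eta_{t+j}|>j$ for $1\le j\le\lceil2L\rceil$ thus has probability at least $\exp(-2\nu\sum_jje^{1-j}/|w_1|)$. Trials on successive blocks show that $\rho\le e^{C\nu}$ whp. With $z_0=L+2\log L$, the probability that the doubling ever fails from time $\rho$ on is at most $C\nu\sum_{j\ge0}2^jz_0e^{-2^jz_0}=O(1/L)$.
\end{proof}

\section{The limiting equation}

Let $0<d<1/2$ and $\tau\in(0,\infty]$. The kernel $K(s)=s^{d-1}\mathbf 1\{0<s\le\tau\}/\Gamma(d)$ has mass $\lambda=\tau^d/\Gamma(1+d)$. Consider
\begin{equation}\label{volt}
x(s)=a+\int_0^sK(v)\sinh x(s-v)\,dv.
\end{equation}
There is a unique continuous solution $x_a$ on a maximal interval $[0,T(a))$. It is unbounded if $T(a)<\infty$, and it depends continuously on $a$ on compact subintervals \citep[Chapters 12 and 13]{GLS}. Also $x_{-a}=-x_a$. Monotonicity and blow-up for such equations are well studied; see \citet{Feng} for $\tau=\infty$. We include short proofs of the facts we need. Put
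\begin{equation}\label{crit}
\lambda_c(a)=\sup_{x>|a|}\frac{x-|a|}{\sinh x}=\frac1{\cosh z},\qquad\text{where } z-\tanh z=|a|,
\end{equation}
and let $[z^n]$ denote extraction of the $n$th Taylor coefficient.

\begin{lemma}\label{det}
Let $a>0$. Then $x_a(s)$ is nondecreasing in $s$ and in $a$. We have $T(a)<\infty$ if and only if $\lambda>\lambda_c(a)$, and in that case $T$ is continuous at $a$. If $\tau=\infty$, then $T(a)^d$ is the radius of convergence of $\sum_na_nz^n$, where
\begin{equation}\label{series}
a_0=a,\qquad a_{n+1}=\frac{\Gamma(nd+1)}{\Gamma(nd+d+1)}\,[z^n]\sinh\Big(\sum_{k\le n}a_kz^k\Big).
\end{equation}
\end{lemma}

\begin{proof}
The Picard iterates started from the constant $a$ increase to $x_a$ on $[0,T(a))$, and each is nondecreasing in $s$ and $a$. So their limit is infinite from $T(a)$ on. If $\tau=\infty$, they are power series in $s^d$ whose coefficients increase to the $a_n$. Monotone convergence gives the last claim.

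If $x_a(s)\ge j$, then $x_a(s+v)\ge v^d\sinh(j)/\Gamma(1+d)$ for $v\le\tau$. For large $j$, the passage from level $j$ to level $j+1$ therefore takes time at most
\begin{equation}\label{pass}
\{\Gamma(1+d)(j+1)/\sinh j\}^{1/d},
\end{equation}
which is summable in $j$. Thus $T(a)=\infty$ if and only if $x_a$ is bounded. A bounded solution tends to a root of $x=a+\lambda\sinh x$ in $(a,\infty)$. Conversely, such a root bounds all the iterates. A root exists exactly when $\lambda\le\lambda_c(a)$. Continuous dependence makes $T$ lower semicontinuous, and together with \eqref{pass} it makes $T$ upper semicontinuous.
\end{proof}

For $a=0$ we need the solutions that leave zero in the infinite past. Define $h(z)=\sum_{n\ge1}h_nz^n$ by
\begin{equation}\label{hser}
h_1=1,\qquad h_n=\frac{1}{n^d-1}\,[z^n]\sinh\Big(\sum_{k<n}h_kz^k\Big),\quad n\ge2,
\end{equation}
and let $R=R(d)$ be its radius of convergence.

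\begin{lemma}\label{anc}
We have $0<R<\infty$ and $h(z)\to\infty$ as $z\uparrow R$. For $\tau=\infty$ and $W>0$, the function $x(s)=h(We^s)$ satisfies $x(s)=\int_0^\infty K(v)\sinh x(s-v)\,dv$ for $s<\log(R/W)$.
\end{lemma}

\begin{proof}
The $h_n$ are nonnegative. They are dominated by the coefficients of the analytic solution of $y=z+C(\sinh y-y)$ with $y(0)=0$, so $R>0$. The integral equation follows from $h_n=n^{-d}[z^n]\sinh h(z)$ and $\int_0^\infty K(v)e^{-nv}dv=n^{-d}$. Since $h(z)\ge z$, the bound \eqref{pass} forces $R<\infty$.

Suppose $M=h(R)+2<\infty$, and let $h^{(n)}$ denote the partial sums. Choose $n_0$ with $n_0^{-d}\sinh M<1$, and then $z_1>R$ with $h^{(n_0)}(z_1)\le M-1$. On $[0,z_1]$ we have $h^{(n)}\le M-1+n_0^{-d}\sinh h^{(n)}$, so $h^{(n)}$ never equals $M$ there. By continuity $h^{(n)}(z_1)<M$ for all $n$, contradicting $z_1>R$.
\end{proof}

\section{Asymptotic theory for the lifetime}

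The exit of a small-noise diffusion from an unstable equilibrium was studied by \citet{Kifer}, and its limit law was found by \citet{Day} and \citet{Bakhtin}. We borrow from that work the division into a linear stage and a deterministic stage. For systems with memory, \citet{Jacquier} prove small-noise large deviation principles for stochastic Volterra equations on a fixed horizon, \citet{Bondi} give explosion tests, and \citet{Podgaetsky} find logarithmic escape times under delayed feedback. These results do not cover \eqref{ma}. Its kernel is not square integrable in the continuous limit, and its noise ceases to be small near the boundary.

\subsubsection*{Assumptions}
\begin{enumerate}[(A)]
\item $\phi$ has no zeros in the closed unit disk, and $\kappa:=\theta(1)/\phi(1)>0$.
\item $0<d<1/2$ and $m=\lceil\tau N\rceil$ for a fixed $\tau\in(0,\infty]$, where $N=(\nu/\kappa)^{1/d}$.
\item All Taylor coefficients of $\theta(z)(1-z)^{-d}/\phi(z)$ are positive.
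\end{enumerate}

Assumption A holds for every causal and invertible ARMA part. Assumption C is used only to pass from $\sigma$ to $\zeta$. It holds when all $\phi_j,\theta_j\ge0$, and in all the simulated and fitted models with $d>0$ in \citet{Pumi}.

Put $s_t=(t-1)/N$ and $\omega_k=\int_{s_k}^{s_{k+1}}K$, so that $\omega_k$ is nonincreasing and $\omega_1=O(1/\nu)$. Under A and B,
\begin{equation}\label{wts}
|w_k|\le Ck^{d-1},\qquad \sum_{k>J}|w_k-\nu\omega_k|\le C(1+J)^{d-1}\quad(0\le J\le m),
\end{equation}
with $C$ independent of $\tau$. Indeed, the coefficients of $(1-z)^{-d}$ are $k^{d-1}/\Gamma(d)+O(k^{d-2})$, and those of $1/\phi$ decay geometrically. Hence $w_k=\nu\omega_k+O(k^{d-2})$ for $k<m$, and $|w_k|\le Cm^{d-1}e^{-c(k-m)}$ for $k\ge m$.

\subsection{A comparison principle}

A \emph{profile} is a function $x:\R\to[0,\infty]$ of one of two kinds. The first is $x_{a'}$ with $a'>0$, extended by zero to $s<0$. The second, when $\tau=\infty$, is $h(We^s)$ with $W>0$; for it we put $a'=0$. A profile is set to $\infty$ from its blow-up time $T_x$ on. Given an integer $t_*\ge0$ and $s_*=t_*/N$, define for $t>t_*$
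\[
F(t)=a+\sum_{j=1}^{t_*}\omega_{t-j}\sinh\eta_j,\qquad
F_x(t)=a'+\int_{-\infty}^{s_*}K(s_t-v)\sinh x(v)\,dv.
\]
These measure the influence of the past up to $t_*$. Put $H=3\log L$ and $\bar n=\lceil NL/d\rceil$.

\begin{proposition}\label{comp}
Assume A and B, and fix $\epsilon\in(0,1)$. Whp the following holds simultaneously for all $t_*$ and all profiles $x^-\le x^+$. Suppose that $|\eta_j|\le1$ for $1\le j\le t_*$, that $s_*<T_{x^-}\le L/d-1$, and that
\begin{equation}\label{gap}
F_{x^-}(t)+L^{-7}\le F(t)\le F_{x^+}(t)-L^{-7},\qquad t_*<t\le\bar n.
\end{equation}
Then:
\begin{enumerate}[(i)]
\item $x^-(s_t)\le\eta_t\le x^+(s_t)$ whenever $t_*<t\le\bar n$ and $x^+(s_t)\le H$;
\item $\sigma\le N(T_{x^-}+\epsilon)$ and $\eta_\sigma>0$;
\item under C, also $\rho\le N(T_{x^-}+\epsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The noise is large only shortly after visits near the boundary. We show that, while the process survives, these visits are too rare to delay it.

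Put $\iota=d/16$ and $J=\lceil\nu^{1/4}\rceil$. Call $t$ \emph{hot} if $|\eta_t|>L/2$, and \emph{calm} if none of $t-J,\dots,t-1$ is hot. Let $\rho'$ be the first exit time of $\eta_t$ from $[-\iota L,L+2\log L]$. Set $\bar t=\bar n\wedge\rho'$ if C holds, and $\bar t=\bar n\wedge\rho'\wedge\sigma$ otherwise.

\emph{Step 1: the noise.} Before $\rho'$ we have $\un(\eta_j)\ge1/(2L^2)$, and so $|b(\eta_j)|\le2L^2$. Also $\sum_{k>J}w_k^2\le CJ^{2d-1}$. By \eqref{conc} and \eqref{wts}, whp and uniformly in $t\le\bar t$,
\begin{equation}\label{dec}
\eta_t=a+\sum_{k>J}\omega_k\,\nu b(\eta_{t-k})+Y_t+O(\nu^{-c}),\qquad Y_t=\sum_{k=1}^{J}w_kr_{t-k}.
\end{equation}
At times that are not hot, $\un\ge\sqrt\nu/2$. Lemma~\ref{err}(i) and \eqref{conc} then give, whp, $Y_t=O(\nu^{-c})$ uniformly over calm $t\le\bar t$. We claim also that, whp,
\begin{equation}\label{low}
Y_t\ge-\iota L\qquad\text{for all }t\le\bar t.
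\end{equation}
If C fails, every $t\le\bar t$ is calm and this is already proved. Suppose C holds. Before $\rho'$ the shapes satisfy $\nu_1\ge\nu^{1-\iota}/2$ and $\nu_2\ge1/(2L^2)$. For a fixed integer $k\ge1$,
\[\E e^{-kr}=\prod_{i=1}^k\frac{\nu_1}{\nu_1-i}\;\prod_{i=0}^{k-1}\frac{\nu_2+i}{\nu_2}.\]
By Jensen's inequality, $\E e^{-zr}\le1+1/J$ for $0\le z\le1$, and $\E e^{-zr}\le L^{C}$ for each fixed $z>1$. Fix $B$ with $B\iota>1+1/d$. The numbers $Bw_k$, $k\le J$, are positive, and boundedly many of them exceed one. Successive conditioning and Markov's inequality give $P(t\le\rho',\,Y_t<-\iota L)\le L^C\nu^{-B\iota}$. A union bound proves \eqref{low}. The remaining steps are deterministic.

\emph{Step 2: counting hot times.} For $j<\bar t$ we have $\nu b(\eta_j)\ge-\nu^\iota$, and $\nu b(\eta_j)\ge\sqrt\nu/4$ if $j$ is hot. Moreover $\sum_{k\le\bar n}\omega_k\le CL$. For $t<\bar t$ we have $\eta_t\le2L$, so \eqref{dec} and \eqref{low} imply
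\[\sum_{k>J}\omega_k\mathbf 1\{t-k\text{ is hot}\}\le CL\nu^{\iota-1/2}.\]
Now $\omega_k\ge c/N$ for $k\le(\tau\wedge1)N$. Hence a block of at most $(\tau\wedge1)N$ consecutive times before $\bar t$ contains at most $CNL\nu^{\iota-1/2}+J+1$ hot times. Covering by $O(L)$ blocks, we find that at most $N\nu^{-1/8}$ times up to $\bar t$ are not calm. Since $\omega_k$ is nonincreasing,
\begin{equation}\label{rare}
\sum_k\omega_k\mathbf 1\{k\le J\text{ or }t-k\text{ is not calm}\}\le C\nu^{-d/8},\qquad t\le\bar t.
\end{equation}

\emph{Step 3: the lower barrier.} Write $x=x^-$ and put
\[\Phi(s)=\sinh(x(s)\wedge H),\qquad \tilde x(s)=a'+\int_0^\infty K(v)\Phi(s-v)\,dv.\]
On $[0,\infty)$ the function $\tilde x$ is nondecreasing and agrees with $x$ until $x$ reaches $H$. So $\tilde x\ge x\wedge H$ there. We prove by induction that
\begin{equation}\label{bar}
\eta_t\ge\tilde x(s_t)+Y_t+\tfrac12L^{-7},\qquad t_*<t\le\bar t.
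\end{equation}
For calm $j\in(t_*,t)$, the induction hypothesis gives $\eta_j\ge x(s_j)\wedge H\ge0$, and hence $\nu b(\eta_j)\ge\Phi(s_j)$. For $j\le t_*$ we have $\nu b(\eta_j)=\sinh\eta_j+O(1/\nu)$. The lags in \eqref{rare} cost at most $C\nu^{-d/8}(\nu^\iota+L^3)$. Thus \eqref{dec} gives
\[\eta_t-Y_t\ge F(t)+\sum_{t_*<j<t}\omega_{t-j}\Phi(s_j)-O(\nu^{-c}).\]
As $\Phi$ is nondecreasing and at most $L^3$, the sum is at least $\int_{s_*}^{s_t}K(s_t-v)\Phi(v)\,dv-\omega_1L^3$. Now \eqref{gap} yields \eqref{bar}.

By \eqref{low} and \eqref{bar}, $\eta_t>-\iota L$ for all $t\le\bar t$. Hence $\bar t=\rho'$ implies $\bar t=\rho\ge\sigma$. Next take $t=\lfloor N(T_x+\epsilon)\rfloor$, which lies in $(t_*,\bar n)$. Then $\tilde x(s_t)\ge\sinh(H)\int_0^{\epsilon/2}K\ge cL^3$. If $t<\bar t$, then \eqref{bar} would give $\eta_t>2L$, which is impossible. So $\bar t\le t<\bar n$, and (ii) and (iii) follow.

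\emph{Step 4: the upper barrier.} Let $t$ be as in (i) and assume (i) at earlier times. Then $-1\le\eta_j\le H$ for $j<t$. So $t\le\bar t$, $t$ is calm, and $\nu b(\eta_j)=\sinh\eta_j+O(L^6/\nu)$ for $j<t$. By \eqref{dec}, \eqref{rare}, \eqref{gap} and the monotonicity of $x^+$,
\[\eta_t\le F(t)+\sum_{t_*<j<t}\omega_{t-j}\sinh x^+(s_j)+O(\nu^{-c})\le x^+(s_t).\]
The lower bound in (i) follows from \eqref{bar}.
\end{proof}

\subsection{Nonzero intercept and the critical truncation lag}

\begin{theorem}\label{main}
Assume A and B, $a\ne0$, and $\tau^d/\Gamma(1+d)>\lambda_c(a)$; the last condition always holds when $m=\infty$. Then $T(a)<\infty$ and, for every $S<T(a)$,
\[
\max_{1\le t\le SN}|\eta_t-x_a(t/N)|\overset{P}{\longrightarrow}0,\qquad
\frac{\sigma}{(\nu/\kappa)^{1/d}}\overset{P}{\longrightarrow}T(a).
\]
Whp $\eta_\sigma$ has the sign of $a$. If C holds, then also $\zeta/(\nu/\kappa)^{1/d}\overset{P}{\longrightarrow}T(a)$.
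\end{theorem}

\begin{proof}
By symmetry take $a>0$. Apply Proposition~\ref{comp} with $t_*=0$ and $x^\pm=x_{a\pm\delta}$, for a small fixed $\delta>0$. Condition \eqref{gap} holds because $F=a$ and $F_{x^\pm}=a\pm\delta$. Since $H\to\infty$ and $H<L/2$, parts (i) and (ii) give, whp,
\[T(a+\delta)-\epsilon\le\sigma/N\le T(a-\delta)+\epsilon.\]
Letting $\delta,\epsilon\to0$ here and in (i), Lemma~\ref{det} gives the first two limits. Under C we have $w_1>0$, so $\sigma-1\le\zeta<\rho$ whp by Lemma~\ref{trap}. Part (iii) completes the proof.
\end{proof}

\begin{theorem}\label{expo}
Assume A, and let $a\in\R$ and $m=m(\nu)$. Suppose that either $d\le0$, or $d>0$ and $\limsup m/m_c<1$, where
\begin{equation}\label{mc}
m_c=\big\{\Gamma(1+d)\,\lambda_c(a)\,\nu/\kappa\big\}^{1/d}.
\end{equation}
Then $\zeta+1\ge\sigma\ge e^{c\nu}$ whp. If $w_1\ne0$, then also $\zeta\le e^{C\nu}$ whp.
\end{theorem}

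\begin{proof}
If $d\le0$, then $\sum_k|w_k|$ is bounded. If $d>0$, then \eqref{wts} with $\tau=m/N$ gives $\sum_k|w_k|\le\kappa m^d/\Gamma(1+d)+C$. In both cases $\sum_k|w_k|\le\lambda'\nu$ for some fixed $\lambda'<\lambda_c(a)$. Choose $\bar x>|a|$ and $\epsilon>0$ with $|a|+\lambda'\sinh\bar x+2\epsilon\le\bar x$, and let $I_j=\mathbf 1\{|\eta_j|\le\bar x\}$.

By Lemma~\ref{err}(i), a first exit from $[-\bar x,\bar x]$ at time $t$ requires $|\sum_kw_kI_{t-k}\xi_{t-k}|>\epsilon$. The sum $\sum_kw_k^2$ is bounded, and $\un(\eta_j)\ge c\nu$ when $I_j=1$. By Lemma~\ref{err}(ii), this event has probability at most $2\exp(-z\epsilon+Cz^2/\nu)$ for $0\le z\le c\nu$. Take $z$ to be a small multiple of $\nu$ and use a union bound over $t$. The upper bound is Lemma~\ref{trap}.
\end{proof}

\begin{remark}
The condition on $\tau$ in Theorem~\ref{main} says exactly that $\lim m/m_c>1$. So, under A and C, with $d>0$ and $a\ne0$, the lifetime is exponential in $\nu$ at $m=\lceil(1-\epsilon)m_c\rceil$ and of order $\nu^{1/d}$ at $m=\lceil(1+\epsilon)m_c\rceil$, for every fixed $\epsilon\in(0,1)$.
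\end{remark}

\subsection{Zero intercept}

When $a=0$, the solution of \eqref{volt} is zero and the departure must be started by the noise.

\begin{theorem}\label{sym}
Assume A, $0<d<1/2$, $m=\infty$ and $a=0$. Let $Z$ be standard normal and let $R$ be the radius of convergence of the series defined by \eqref{hser}. Then
\[
\Big(\frac\sigma N-\frac12\log\frac N\nu,\ \mathrm{sgn}\,\eta_\sigma\Big)\overset{\mathcal D}{\longrightarrow}\Big(\log\frac{Rd}{\sqrt2\,|Z|},\ \mathrm{sgn}\,Z\Big).
\]
If C holds, then $(\zeta-\sigma)/N\overset{P}{\longrightarrow}0$. In particular, under C, $\zeta\sim\frac{1-d}{2d}(\nu/\kappa)^{1/d}\log\nu$ in probability.
\end{theorem}

The unstable mode has initial amplitude of order $\sqrt{\nu/N}$. This is much smaller than the fluctuations of $\eta_t$, which are of order $\nu^{-1/2}$. For $d<1/4$ it is smaller even than their cube. The nonlinear terms therefore cannot be discarded on the basis of their size, and we control them by symmetry and a variance inequality.

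\begin{proof}
\emph{Step 1: linearization.} Let $t_*$ be the least integer with $\sqrt{\nu/N}\,e^{t_*/N}\ge L^{-5}$. Then $s_*\to\infty$ and $s_*\le L/(2d)$. Realize the errors as $r_t=b(\eta_t)+Q(\eta_t,U_t)$ with independent uniform $U_t$. Let $\langle x\rangle$ be the point of $[-L^{-4},L^{-4}]$ nearest to $x$. Until Step 4 we work with the modified process in which
\[
r_t=\eta_t/\nu+\beta(\eta_t)+\xi_t,\qquad \beta(x)=b(\langle x\rangle)-\langle x\rangle/\nu,\qquad \xi_t=Q(\langle\eta_t\rangle,U_t).
\]
It agrees with the original process until $|\eta_t|>L^{-4}$, and its law is invariant under a change of sign. The function $\beta$ is odd, with Lipschitz constant at most $CL^{-8}/\nu$.

For $s\in[s_t,s_{t+1})$ and $t\le t_*$, put $u(s)=\eta_t$ and $M(s)=\sum_{k\ge1}w_k\xi_{t-k}$. Define $V$ and $D$ by
\[u-K*u=V=M+D.\]
The coefficient of $\eta_{t-k}$ in $(K*u)(s)$ lies in $[\omega_{k+1},\omega_k]$ for $k\ge1$, and in $[0,\omega_1]$ for $k=0$. Hence $D(s)$ is an odd function of $(\eta_1,\dots,\eta_t)$. By \eqref{wts}, it is Lipschitz in $\eta_{t-k}$ with a constant $l_k$, not depending on $s$, such that
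\begin{equation}\label{lip}
\sum_{k=0}^{t_*}l_k\le \frac{CL^{-8}}\nu\sum_{k\le t_*}|w_k|+\frac C\nu\le CL^{-7}.
\end{equation}
We have $u=V+\mathcal R*V$, where $\mathcal R$ has Laplace transform $1/(z^d-1)$. Inversion around the pole at $1$ and the cut along the negative axis gives the classical formula
\[
\mathcal R(s)=\frac{e^s}d+\frac{\sin\pi d}\pi\int_0^\infty\frac{e^{-sv}v^d}{v^{2d}-2v^d\cos\pi d+1}\,dv.
\]
The second term is integrable in $s$ on $(0,\infty)$. Therefore
\begin{equation}\label{mode}
\sup_{s<s_*}|u(s)-We^s|\le C\sup_{s<s_*}|V(s)|,\qquad W=\frac1d\int_0^{s_*}e^{-s}V(s)\,ds.
\end{equation}

\emph{Step 2: the martingale part of $W$.} We have $\int_0^{s_*}e^{-s}M(s)\,ds=\sum_{j<t_*}q_j\xi_j$. By \eqref{wts}, uniformly in $j$,
\[q_j=\frac\nu Ne^{-j/N}\Big\{\int_0^{s_*-j/N}K(v)e^{-v}dv+o(1)\Big\}.\]
Thus $\sum_jq_j^2\sim\nu^2/(2N)$. The conditional variance of $\xi_j$ is $(4+o(1))/\nu$ uniformly, and $\sum_jq_j^4\E\xi_j^4\le C(\nu/N)^2/N$. The martingale central limit theorem \citep[Corollary 3.1]{Hall} gives $\sqrt{N/\nu}\sum_jq_j\xi_j\overset{\mathcal D}{\to}\sqrt2Z$.

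\emph{Step 3: the remainder.} Let $\Lambda=\int_0^{s_*}e^{-s}D(s)\,ds$. By symmetry $\E\Lambda=0$. Replace $U_i$ by an independent copy, mark the resulting variables by $(i)$, and put $\Delta_k=\|\eta_{i+k}-\eta^{(i)}_{i+k}\|_2$. For $j>i$ the variables $\xi_j-\xi_j^{(i)}$ are martingale differences. So Lemma~\ref{err}(iv) gives
\[
\Delta_k\le\frac{C_0k^{d-1}}{\sqrt\nu}+\frac{1+CL^{-8}}\nu\sum_{j<k}|w_{k-j}|\Delta_j+\frac C{\sqrt\nu}\Big(\sum_{j<k}w_{k-j}^2\Delta_j^2\Big)^{1/2}.
\]
Put $E_k=L^2N^{d-1}e^{(1+1/L)k/N}$. From \eqref{wts} and $d<1/2$,
\begin{align*}
\nu^{-1}\sum_{j<k}|w_{k-j}|j^{d-1}&\le Ck^{d-1}(k/N)^d\le\tfrac14k^{d-1}+CL^{-2}E_k,\\
\nu^{-1}\sum_{j<k}|w_{k-j}|E_j&\le\{(1+1/L)^{-d}+C/\nu\}E_k\le\{1-d/(2L)\}E_k,\\
\Big(\sum_{j<k}w_{k-j}^2(j^{d-1}+E_j)^2\Big)^{1/2}&\le C(k^{d-1}+E_k).
\end{align*}
Induction on $k$ now yields $\Delta_k\le2C_0\nu^{-1/2}(k^{d-1}+E_k)$. Since $t_*\le CNL$, it follows that $\sum_{k\le t_*}e^{-k/N}\Delta_k\le CL^3\sqrt\nu$. With \eqref{lip}, this gives
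\[\|\Lambda-\Lambda^{(i)}\|_2\le CL^{-4}N^{-1}\sqrt\nu\,e^{-i/N}.\]
The Efron--Stein inequality, $\var\,\Lambda\le\frac12\sum_i\|\Lambda-\Lambda^{(i)}\|_2^2$ \citep{Steele}, shows that $\E\Lambda^2\le CL^{-8}\nu/N$. Consequently
\begin{equation}\label{W}
\sqrt{N/\nu}\;W\overset{\mathcal D}{\longrightarrow}\sqrt2Z/d.
\end{equation}

\emph{Step 4: the nonlinear stage.} By \eqref{conc} and \eqref{lip}, whp $\sup|V|\le\nu^{-1/3}+CL^{-7}\sup|u|$ on $[0,s_*)$. Then \eqref{mode} and \eqref{W} give $\sup|u|=O_P(L^{-5})$ and, uniformly on $[0,s_*)$,
\[\sinh u(s)=We^s+O_P(L^{-12}).\]
In particular, the modified and the original process agree up to $t_*$ whp. We return to the original one.

By symmetry we may work on $\{W>0\}$. Fix $\epsilon\in(0,1)$ and put
\[x^\pm(s)=h(We^{s\pm\epsilon}),\qquad F_0(t)=W\int_{-\infty}^{s_*}K(s_t-v)e^v\,dv.\]
Uniformly in $t_*<t\le\bar n$, we have $F=F_0+O_P(L^{-11})$ and $F_{x^\pm}=e^{\pm\epsilon}F_0\,(1+o_P(1))$. Moreover $F_0\ge cWe^{s_*}L^{d-1}$, which exceeds $L^{-6}$ whp by \eqref{W}. So the hypotheses of Proposition~\ref{comp} hold whp, with $T_{x^\pm}=\log(R/W)\mp\epsilon$. Since $x^+$ reaches $H$ at time $T_{x^+}-o(1)$, we obtain
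\[|\sigma/N-\log(R/W)|\le2\epsilon\quad\text{and}\quad\eta_\sigma>0\qquad\text{whp}.\]
The limit law follows from \eqref{W}. Under C, Proposition~\ref{comp}(iii) and Lemma~\ref{trap} give the statement about $\zeta$.
\end{proof}

\section{Parameter estimation}

We now show that likelihood inference is valid on any proper fraction of the time to departure. Let $m=\infty$ and $\bs\vartheta=(d,\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)'$. Let $\ell=\sum_{t\le n}\ell_t$ be the log-likelihood of $y_1,\dots,y_n$ under \eqref{beta} and \eqref{ma}, as a function of $(\bs\vartheta,a,\nu)$. Write
\[\partial_{\bs\vartheta}\log w(z;\bs\vartheta)=\sum_{k\ge1}\bs A_kz^k,\qquad \Sigma=\sum_{k\ge1}\bs A_k\bs A_k'.\]
Then $\bs A_k=O(1/k)$, and $\Sigma$ is the information matrix of the Gaussian ARFIMA model \citep[see][]{Dahlhaus}. It equals $\pi^2/6$ when $p=q=0$.

\begin{theorem}\label{mle}
Let $0<d<1/2$, $m=\infty$ and $a\ne0$. Assume that $\phi$ and $\theta$ have no zeros in the closed unit disk and that $\Sigma$ is nonsingular. Let $n=\lfloor SN\rfloor$ with $0<S<T(a)$. Then whp $\ell$ has a local maximizer such that
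\[
\Big(\sqrt n(\widehat{\bs\vartheta}-\bs\vartheta),\ \sqrt\nu\,n^{1/2-d}(\widehat a-a),\ \sqrt n(\widehat\nu/\nu-1)\Big)\overset{\mathcal D}{\longrightarrow}\mathcal N\big(\bs0,\mathrm{diag}(\Sigma^{-1},I_S^{-1},2)\big),
\]
where
\[I_S=\frac1{\kappa^2\Gamma(1-d)^2}\int_0^1\frac{s^{-2d}}{2+2\cosh x_a(Ss)}\,ds.\]
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, $v_t=\mu_t(1-\mu_t)$ is uniformly within $o_P(1)$ of $v(t/n)$, where $v(s)=1/\{2+2\cosh x_a(Ss)\}$. We may therefore stop all sums when $\eta_t$ leaves a fixed bounded interval. Then $\sqrt\nu\,r_t$ has bounded conditional moments of every order, and $\max_t\sqrt\nu|r_t|\le L^3$ whp. We write $\tilde O$ for bounds that hold whp up to a power of $L$.

For a trial parameter $(\tilde{\bs\vartheta},\tilde a,\tilde\nu)$, let $\bs\gamma=(\bs\gamma_1,\gamma_2,\gamma_3)$ be its deviation from the truth, scaled as in the statement. Restrict $\bs\gamma$ to a fixed ball. The trial predictor is $\eta_t+e_t/\sqrt\nu$, where
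\[
e_t=[z^t]\bigg\{\Big(1-\frac{w(z;\bs\vartheta)}{w(z;\tilde{\bs\vartheta})}\Big)\sum_{j\ge1}\sqrt\nu\,r_jz^j+\frac{\gamma_2\,n^{d-1/2}z}{(1-z)w(z;\tilde{\bs\vartheta})}\bigg\}.
\]
For $1\le k\le n$ and complex $\tilde{\bs\vartheta}$ within $1/L$ of $\bs\vartheta$, the $k$th coefficients of $w(z;\bs\vartheta)/w(z;\tilde{\bs\vartheta})$ and $1/\{(1-z)w(z;\tilde{\bs\vartheta})\}$ are $O(1/k)$ and $O(k^{-d})$. Put $\delta_t=n^{-1/2}(n/t)^d$, so that $\sum_t\delta_t^2=O(1)$ and $\max_t\delta_t=n^{d-1/2}$. By Cauchy's estimates, the derivatives of $e_t$ in $\bs\gamma$ of order $j=1,2,3$ are $\tilde O(\delta_t^j)$. In particular $e_t=\tilde O(\delta_t)$.

By Stirling's formula, up to terms free of the parameters,
\[\ell_t=-\tilde\nu\,\mathrm{KL}(\tilde\mu_t,y_t)+\tfrac12\log\{\tilde\nu\tilde\mu_t(1-\tilde\mu_t)\}+O(1/\nu),\]
and this expansion may be differentiated. Here KL is the divergence between Bernoulli laws, that is, the first order Taylor remainder of $\log(1+e^x)$ between the two logits. So $\nu\,\mathrm{KL}$ equals $(\sqrt\nu\,r_t-e_t)^2$ times a function of the logits that is bounded together with its derivatives. Hence the derivatives of $\ell_t$ in $(e_t,\tilde\nu/\nu)$ of orders one to three are $O(1+\nu r_t^2)$. The third derivatives of $\ell$ in $\bs\gamma$ are thus $\tilde O(\sum_t\delta_t^3)=o_P(1)$, uniformly on the ball.

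At $\bs\gamma=\bs0$ the score is a martingale. Let $G_n$ be its conditional covariance matrix. By the information identity, the Hessian plus $G_n$ is also a martingale. Its conditional variance is $\tilde O(\sum_t\delta_t^4)=o_P(1)$, and the same bound gives the conditional Lyapunov condition for the score.

It remains to find the limit of $G_n$. From $\psi'(x)=x^{-1}+x^{-2}/2+O(x^{-3})$, the information in one observation about $(e_t,\tilde\nu/\nu)$ is $\mathrm{diag}(v_t,1/2)+O(\nu^{-1/2})$. At $\bs\gamma=\bs0$,
\[
\frac{\partial e_t}{\partial\bs\gamma_1}=\frac1{\sqrt n}\sum_k\bs A_k\sqrt\nu\,r_{t-k},\qquad
\frac{\partial e_t}{\partial\gamma_2}=\frac{\delta_t\{1+O(1/t)\}}{\kappa\Gamma(1-d)}.
\]
Replacing $r$ by $\xi$ changes the sum over $k$ by $O(L/\sqrt\nu)$. Dropping the lags $k>k_0$ then changes it by $O(1/k_0)$ in mean square. We have $\nu\E(\xi_t^2\mid\F_{t-1})=1/v_t+o(1)$. So, for fixed $k,l$, Chebyshev's inequality for martingales gives
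\[
\frac\nu n\sum_tv(t/n)\xi_{t-k}\xi_{t-l}\overset P\to\mathbf 1\{k=l\},\qquad
\sqrt{\frac\nu n}\sum_tv(t/n)\delta_t\xi_{t-k}\overset P\to0.
\]
Letting $k_0\to\infty$, we get $G_n\overset P\to G=\mathrm{diag}(\Sigma,I_S,1/2)$.

The score is therefore asymptotically $\mathcal N(\bs0,G)$, and the Hessian tends to $-G$ uniformly on every fixed ball. Taking the ball large yields a local maximizer equal to $G^{-1}$ times the score, up to $o_P(1)$.
\end{proof}

\begin{remark}
\citet{Pumi} state a $\sqrt n$ rate for all parameters, with $\nu$ fixed, assuming among other things that the past errors lie in a compact set. Theorem~\ref{mle} concerns a different limit and assumes nothing about the path. In this limit the level $a$ is estimated at the slower rate $\sqrt\nu\,n^{1/2-d}\asymp n^{(1-d)/2}$.
\end{remark}

\section{Real data illustration}

\citet{Pumi} fit a $\beta$ARFIMA$(0,d,1)$ model to daily relative humidity in Manaus. They obtain $\nu=30.28$, $d=0.2869$, $\alpha=1.07$ and $\theta_1=0.0854$, using $m=200$. The figures below are only indicative, since this precision is moderate and we omit the seasonal covariate.

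Here $N\approx1.09\times10^5$ and $\lambda_c(a)\approx0.257$, so \eqref{mc} gives $m_c\approx660$. The model as computed thus lies on the long-lived side of the transition, and the untruncated model lies on the other side. The coefficients $a_1,\dots,a_6$ in \eqref{series} are about $1.43$, $2.35$, $4.83$, $11.5$, $29.8$ and $81$. The ratios $(n+1)a_{n+1}/(na_n)$ suggest a radius of convergence near $0.30$. This extrapolation puts $NT(a)$ at roughly $1{,}700$ days, while the record contains $2{,}704$ observations.

\section{Conclusion and final remarks}

Under the logit link, fractional integration accumulates the small bias of the $\beta$ARFIMA errors until the process reaches the boundary. For large precision and no covariates, we have determined when this happens in the untruncated model. For a nonzero intercept we have also located the truncation lag below which it is exponentially delayed, and shown that likelihood inference is valid before it happens. The truncation lag is therefore part of the model, and \eqref{mc} gives a scale against which to choose it.

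Several cases remain open. Without Assumption C we have determined the departure time, but have not proved that the lifetime has the same asymptotics. We have not treated the critical case $m\sim m_c$, the exact exponential rate in Theorem~\ref{expo}, or a zero intercept with a finite lag above $m_c$. Other links and covariates are also left for future work.

\end{document}
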